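# A Short Proof of the Constrained Policy Transfer Bound for Successor Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Feng, Zhang, Bi and Soh, which bounds the loss of a policy transferred between constrained Markov decision processes. Their proof imports three results: generalized policy improvement, a reward perturbation lemma, and strong duality. We give a proof that imports none of them. The bound follows from one scalar inequality and Cauchy–Schwarz, and the choice of source policies is justified with the intermediate value theorem. The resulting bound is stronger: one of the five original terms disappears and the other four shrink. One further Bellman step gives sharp constants. We also show that the choice of source policies, which is made inside the original proof, cannot be omitted.

## I. Introduction

An agent that has solved several tasks in one environment can reuse its policies on a new task. Successor features (SFs) evaluate the old policies under the new reward, and generalized policy improvement (GPI) acts greedily on the best of these evaluations [2]. Feng et al. [1] carried this scheme over to tasks with a safety constraint. Their main theorem [1, Prop. 1] bounds the Lagrangian loss of the transferred policy in terms of the distance between tasks, the evaluation error, and the error in the dual variable.

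This paper gives an elementary proof of that theorem. The original proof converts each task into an unconstrained one and applies general results to the converted tasks. We work directly with two objects. The first is a number $D$, the largest amount by which a source policy beats the transferred policy; greediness bounds $D$ in terms of itself. The second is the difference $x$ between the SFs of a competing policy and those of a source policy; optimality of the source policy confines $x$ to a half-space. These two observations suffice. Our contributions are:

- A two-paragraph proof of a stronger form of the bound (Proposition 1);
- A direct justification of the choice of source policies, which replaces the appeal to strong duality (Lemma 1);
- A version with sharp constants (Proposition 2), and an example showing that the choice of source policies matters.

The results of [1] on estimating the dual variable are separate from the transfer bound and are not treated here.

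## II. Preliminaries

We use the model of [1].

**Markov Decision Process (MDP).** All tasks share Borel state and action spaces, a transition kernel $p$, and a discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. Policies are stationary and may be randomized, and all functions and policies are measurable. For a bounded reward $r$, we write $V_r^\nu(s)$ and $Q_r^\nu(s,a)$ for the expected discounted returns of a policy $\nu$. A reward or feature that depends on the next state is replaced by its mean given $(s,a)$, which changes no value function.

**Constrained MDP (CMDP).** Task $i$ has a reward $r_i$ and a utility $c_i\in[0,1]$. Given a threshold $\tau\in(0,H]$ and an arbitrary fixed initial state $s_0$, an *optimal policy* $\pi_i^*$ solves

$$\max_\nu\ V_{r,i}^\nu(s_0)\quad\text{subject to}\quad V_{c,i}^\nu(s_0)\ge\tau. \tag{1}$$

For $\lambda\ge0$, set $Q_{i,\lambda}^\nu=Q_{r,i}^\nu+\lambda(Q_{c,i}^\nu-\tau)$, and define $V_{i,\lambda}^\nu$ likewise. These are the value functions of an ordinary MDP:

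$$Q_{i,\lambda}^\nu(s,a)=r_i(s,a)+\lambda\big(c_i(s,a)-\tau/H\big)+\gamma\,\mathbb E_{s'\sim p(\cdot|s,a)}V_{i,\lambda}^\nu(s'). \tag{2}$$

The dual function is $d_i(\lambda)=\max_\nu V_{i,\lambda}^\nu(s_0)$, and $\lambda_i^*$ is a minimizer of $d_i$ on $[0,\infty)$.

Call a policy $\sigma$ *$\lambda$-optimal* for task $i$ if $Q_{i,\lambda}^\sigma(s,a)\le V_{i,\lambda}^\sigma(s)$ for all $(s,a)$. This is Bellman's optimality criterion: it holds exactly when $\sigma$ maximizes $V_{i,\lambda}^\nu$, and hence $Q_{i,\lambda}^\nu$, everywhere. Such a policy always exists when the action set is finite [3], as it is in the algorithm of [1].

## III. Policy transfer for CMDPs

There are source tasks $i\in[N]$ and a target task $j$. Every task has $r_i=\phi^\top w_{r,i}$ and $c_i=\phi^\top w_{c,i}$ for a shared feature map with $\phi_{\max}=\sup_{s,a}\|\phi(s,a)\|<\infty$. The SFs of a policy $\nu$ are

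$$\psi^\nu(s,a)=\mathbb E_\nu\Big[\sum_{t\ge0}\gamma^t\phi(S_t,A_t)\,\Big|\,S_0=s,\ A_0=a\Big].$$

For each task, including the target, put $z_i=w_{r,i}+\lambda_i^*w_{c,i}$. Then

$$Q_{i,\lambda_i^*}^\nu(s,a)=\psi^\nu(s,a)^\top z_i-\lambda_i^*\tau. \tag{3}$$

### A. The transfer bound

Like [1], we take the optima under discussion to exist.

**Assumption 1** (Attainment). Each task has an optimal policy $\pi_i^*$, a dual minimizer $\lambda_i^*$, and a $\lambda$-optimal policy for every $\lambda\ge0$.

This includes feasibility of (1), which is the form of Slater's condition assumed in [1]. We never use strict feasibility.

Problem (1) does not determine what a policy does in states that it never visits. The proof in [1] resolves this by choosing an optimal source policy that also maximizes $Q_{i,\lambda_i^*}^\nu$. We make the same choice and call such a policy *normalized*. Lemma 1 below shows that every optimal policy can be normalized, and Section V shows that the bound is false without this choice.

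Suppose that $\tilde Q_{r,j}^{\pi_i}$ and $\tilde Q_{c,j}^{\pi_i}$ are within $\epsilon$ of $Q_{r,j}^{\pi_i^*}$ and $Q_{c,j}^{\pi_i^*}$ at all $(s,a)$, for all $i\in[N]$. For a chosen $\tilde\lambda_j\ge0$, the transferred policy is

$$\pi(s)\in\operatorname*{argmax}_a\ \max_{i\in[N]}\big\{\tilde Q_{r,j}^{\pi_i}(s,a)+\tilde\lambda_j\tilde Q_{c,j}^{\pi_i}(s,a)\big\}. \tag{4}$$

The theorem of Feng et al. states that

$$\begin{aligned}
Q_{j,\lambda_j^*}^{\pi_j^*}(s,a)-Q_{j,\tilde\lambda_j}^{\pi}(s,a)\le\min_i\Big\{2H\Big(&\phi_{\max}\|w_{r,j}-w_{r,i}\|+\phi_{\max}\|\lambda_j^*w_{c,j}-\lambda_i^*w_{c,i}\|\\
&+|\lambda_j^*-\tilde\lambda_j|+\epsilon(1+\tilde\lambda_j)\Big)+2\tau|\lambda_j^*-\lambda_i^*|\Big\}.
\end{aligned} \tag{5}$$

We measure the task distance, the evaluation error and the dual error by

$$\delta=\phi_{\max}\min_{i\in[N]}\|z_j-z_i\|,\qquad \eta=\epsilon(1+\tilde\lambda_j),\qquad m=\max\{\tau,H-\tau\}\,|\lambda_j^*-\tilde\lambda_j|.$$

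**Proposition 1.** *Let the source policies be normalized and let $\pi$ be given by (4). For every policy $\mu$ and all $(s,a)$,*

$$Q_{j,\lambda_j^*}^{\mu}(s,a)-Q_{j,\tilde\lambda_j}^{\pi}(s,a)\le 2\gamma H(\delta+\eta)+m. \tag{6}$$

*In particular, (5) holds.*

The proof is in Appendix A. To pass from (6) to (5), take $\mu=\pi_j^*$, apply the triangle inequality to $z_j-z_i$, and use $\gamma<1$ and $\max\{\tau,H-\tau\}\le H$. The term $2\tau|\lambda_j^*-\lambda_i^*|$ is not needed, because the constant in (3) cancels when two policies are compared on one task.

The two displays in that proof, followed by one application of (2), give slightly more.

**Proposition 2.** *Under the same hypotheses,*

$$Q_{j,\lambda_j^*}^{\mu}(s,a)-Q_{j,\tilde\lambda_j}^{\pi}(s,a)\le 2\gamma H(\gamma\delta+\eta)+m. \tag{7}$$

Section V shows that, for every $\gamma$ and every $\tau\ge H/2$, none of the three coefficients in (7) can be lowered.

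### B. Normalizing the source policies

In [1], normalized policies are obtained by citing a strong duality theorem. We obtain them directly.

**Lemma 1.** *Under Assumption 1, any optimal policy of task $i$ can be made $\lambda_i^*$-optimal, and hence normalized, by changing it on a set of states that it almost surely never visits from $s_0$.*

The change leaves the law of the trajectory from $s_0$ intact, so the policy remains optimal for (1). The proof, in Appendix B, mixes two policies that are optimal for dual variables just above and just below $\lambda_i^*$.

## IV. Related work

The closest work is [1], and we know of no other proof of its bound. The individual devices that we use are classical, and we credit them below.

**Transfer with successor features.** Barreto et al. [2], [4] proved the unconstrained bound. Passing through a single source policy is their idea, and both [1] and our proof retain it. Later work bounds the optimal values of new tasks using linear combinations of source tasks [5], [6], and allows the dynamics to change [7]. The table compares the steps needed for a complete proof of (5).

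| Step | Proof in [1], with its cited results | This paper |
|---|---|---|
| Transferred policy against a source policy | GPI theorem: iterate a monotone Bellman operator and pass to the limit [2] | $D\le\gamma(D+2\eta)$ |
| Source policy against the target optimum | Perturbation lemma: two Bellman recursions [2], followed by an expansion of the shifted rewards | $x^\top z_j\le x^\top(z_j-z_i)$ |
| Choice of source policies | Zero duality gap: convexity of occupation measures, concavity of a perturbation function, and Fenchel–Moreau [8] | Intermediate value theorem and a telescoping sum |

**Approximate policy improvement.** Bounding the worst loss of a greedy policy in terms of itself is the method of Singh and Yee [9]. The constant $2\gamma/(1-\gamma)$ is familiar from approximate improvement of a single policy [10]. Exact improvement over several policies also appears as parallel rollout [11]. Here the supremum defining $D$ includes the policy index, so all source policies are handled at once. Cauchy–Schwarz is applied to differences of feature expectations by Abbeel and Ng [12].

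**Duality in CMDPs.** Mixing policies from the two sides of a critical multiplier goes back to Beutler and Ross [13], and to Sennott [14] for discounted problems. Lemma 1 combines this idea with the performance difference identity [15], which we rederive. We do not claim the duality fact as new. The theorem of [8] also covers several constraints, whereas Lemma 1 covers the single constraint that occurs in (5).

## V. Examples

Two small deterministic environments test the hypothesis and the constants. Both have $N=1$ and $s_0=0$.

**Can normalization be dropped?** No. Take states $0,1,2$ on a directed cycle, with actions *stay* and *advance* and one-hot features. Staying at $0$ pays $1$, advancing from $1$ pays $-\gamma^2$, and all other rewards are $0$. Let $c\equiv1$ and let the target be a copy of the source. We may take all dual variables and $\epsilon$ to be $0$, so the right side of (5) is $0$.

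The policy that always stays is optimal for (1); use it as the source policy. Its action values at state $1$ are $0$ for staying and $-\gamma^2$ for advancing, so $\pi$ stays at $1$. Let $\pi_j^*$ stay at $0$ and advance elsewhere. At $(0,\text{advance})$, the left side of (5) is

$$\gamma(-\gamma^2+\gamma^2H)=\gamma^4H>0.$$

Thus (5) must be read with the choice made in its original proof. For arbitrary optimal source policies, the corresponding bound on *state* values at $s_0$ still holds (see the remark in Appendix B).

**Can the constants in (7) be improved?** Not when $\tau\ge H/2$. Take states $0,1$ with actions *stay* and *switch*. Fix $b,\epsilon,\tilde\lambda_j\ge0$ and define the tasks as follows.

| | $r_1$ | $c_1$ | $r_j$ | $c_j$ |
|---|---|---|---|---|
| stay at $0$ | $0$ | $1$ | $b$ | $1$ |
| stay at $1$ | $-2\eta$ | $1$ | $-b-2\eta$ | $0$ |
| switch | $0$ | $1$ | $-b$ | $0$ |

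Let $\pi_1^*$ always switch, and let $\pi_j^*$ move to state $0$ and stay there. Each maximizes its own reward from both states and has utility return $H$ from $s_0$. So we may take $\lambda_1^*=\lambda_j^*=0$, and both policies are normalized.

At state $1$, the exact score in (4) is lower for staying than for switching by $2\eta$. Raise both estimates for staying by $\epsilon$, and lower both estimates for switching by $\epsilon$. The scores then tie, so $\pi$ may stay at $1$. With $\mu=\pi_j^*$, the left side of (7) at $(1,\text{stay})$ is

$$\big(-b-2\eta-\gamma b+\gamma^2Hb\big)+H(b+2\eta)+\tilde\lambda_j\tau=2\gamma H(\gamma b+\eta)+m.$$

Finally, $r_j=r_1+bf$ for a function $f$ with values $\pm1$. Use the features $\phi=(f,\kappa r_1,\kappa c_1,\kappa c_j)$, with $z_1=(0,1/\kappa,0,0)$ and $z_j=(b,1/\kappa,0,0)$. Then $\delta\to b$ as $\kappa\downarrow0$, so the three terms of (7) are sharp simultaneously.

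## VI. Conclusions and Future Work

The constrained transfer bound of [1] follows from a self-bounding inequality and Cauchy–Schwarz, and the duality it needs follows from mixing two policies. The argument also removes a term from the bound and identifies its constants. As in [1], the guarantee concerns Lagrangian values and does not by itself make $\pi$ feasible. It also keeps $\tilde\lambda_j$ fixed. A comparable analysis for a dual variable that is re-estimated along the trajectory would be useful.

## Appendix: Proofs of the results

### A. Proof of Proposition 1

Write $Q^\nu,V^\nu$ for $Q_{j,\tilde\lambda_j}^\nu,V_{j,\tilde\lambda_j}^\nu$, and let $D=\sup_{i,s,a}\big[Q^{\pi_i^*}(s,a)-Q^\pi(s,a)\big]$, which is finite. Up to an additive constant, the function of $a$ maximized in (4) is within $\eta$ of $\max_kQ^{\pi_k^*}(s,a)$. Hence, for all $i,s,a$,

$$Q^{\pi_i^*}(s,a)\le\max_kQ^{\pi_k^*}(s,\pi(s))+2\eta\le V^\pi(s)+D+2\eta. \tag{8}$$

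Averaging over $a\sim\pi_i^*(s)$ gives $V^{\pi_i^*}-V^\pi\le D+2\eta$. Subtracting (2) for the two policies then gives $D\le\gamma(D+2\eta)$, that is, $D\le2\gamma H\eta$.

Now fix $(s,a)$ and an index $i$ attaining $\delta$, and put $x=\psi^\mu(s,a)-\psi^{\pi_i^*}(s,a)$. By (3), at $(s,a)$,

$$Q_{j,\lambda_j^*}^\mu-Q^\pi=x^\top z_j+(\lambda_j^*-\tilde\lambda_j)\big(Q_{c,j}^{\pi_i^*}-\tau\big)+\big(Q^{\pi_i^*}-Q^\pi\big). \tag{9}$$

Normalization gives $x^\top z_i\le0$. Also $\|x\|\le2\gamma H\phi_{\max}$, since the time-zero features cancel. So the first term satisfies $x^\top z_j\le x^\top(z_j-z_i)\le2\gamma H\delta$. The second term is at most $m$, since $0\le Q_{c,j}^{\pi_i^*}\le H$. The third is at most $D$. ∎

### B. Proof of Lemma 1

Drop the task index. Let $\pi^*$ be optimal for (1) and let $\sigma$ be $\lambda^*$-optimal. For a policy $\nu$, put

$$g_\nu(s)=V_{\lambda^*}^\sigma(s)-\mathbb E_{a\sim\nu(s)}Q_{\lambda^*}^\sigma(s,a)\ge0,\qquad \Delta_\nu=V_{\lambda^*}^\sigma-V_{\lambda^*}^\nu.$$

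By (2), $\Delta_\nu(s)=g_\nu(s)+\gamma\,\mathbb E_\nu[\Delta_\nu(S_1)\mid S_0=s]$. Therefore

$$\Delta_\nu(s)=\mathbb E_\nu\Big[\sum_{t\ge0}\gamma^tg_\nu(S_t)\,\Big|\,S_0=s\Big]\ge g_\nu(s). \tag{10}$$

If $\nu$ is $\lambda$-optimal for some $\lambda\ge0$, then

$$(\lambda-\lambda^*)\big(V_c^\nu(s_0)-\tau\big)=d(\lambda)-V_{\lambda^*}^\nu(s_0)\ge d(\lambda)-d(\lambda^*)\ge0, \tag{11}$$

and $V_\lambda^\sigma\le V_\lambda^\nu$ gives

$$g_\nu\le\Delta_\nu\le(\lambda^*-\lambda)(V_c^\sigma-V_c^\nu)\le H|\lambda-\lambda^*|. \tag{12}$$

For small $h>0$, we choose a feasible policy $\nu$ with $\lambda^*(V_c^\nu(s_0)-\tau)=0$ as follows.

- If $\lambda^*=0$, let $\nu$ be $h$-optimal. It is feasible by (11).
- If $\lambda^*>0$, take $h<\lambda^*$ and let $\nu_\pm$ be $(\lambda^*\pm h)$-optimal. By (11), $V_c^{\nu_-}(s_0)\le\tau\le V_c^{\nu_+}(s_0)$. Set $\nu(s)=\theta\nu_+(s)+(1-\theta)\nu_-(s)$. Then $V_c^\nu(s_0)$ is a uniformly convergent series of polynomials in $\theta\in[0,1]$, so it equals $\tau$ for some $\theta$.

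In both cases $g_\nu\le hH$, by (12) and because $g_\nu$ is affine in $\nu$. Hence $\Delta_\nu\le hH^2$ by (10). Since $\pi^*$ is feasible and optimal,

$$V_{\lambda^*}^{\pi^*}(s_0)\ge V_r^{\pi^*}(s_0)\ge V_r^\nu(s_0)=V_{\lambda^*}^\nu(s_0)\ge V_{\lambda^*}^\sigma(s_0)-hH^2.$$

Letting $h\downarrow0$ gives $\Delta_{\pi^*}(s_0)=0$. By (10), $\pi^*$ almost surely never visits the set $\{g_{\pi^*}>0\}$ from $s_0$. Replace $\pi^*$ by $\sigma$ on that set. The new policy has $g\equiv0$, hence $\Delta\equiv0$, and so it is $\lambda^*$-optimal. ∎

**Remark.** Suppose the source policies are optimal but not normalized. Inequality (8) and the bound on $D$ still hold, as they use no optimality. In (9), replace action values by state values at $s_0$, and each $\psi^\nu(s,a)$ by $\mathbb E_{a\sim\nu(s_0)}\psi^\nu(s_0,a)$. The change in Lemma 1 does not affect this mean, so $x^\top z_i\le0$ still holds. Now $\|x\|\le2H\phi_{\max}$, and the third term is at most $D+2\eta\le2H\eta$. Thus

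$$V_{j,\lambda_j^*}^\mu(s_0)-V_{j,\tilde\lambda_j}^\pi(s_0)\le2H(\delta+\eta)+m,$$

which is at most the right side of (5).

### C. Proof of Proposition 2

Keep the notation of Appendix A. The bounds on the first two terms of (9) give $Q_{j,\lambda_j^*}^\mu-Q^{\pi_i^*}\le2\gamma H\delta+m$. Inequality (8) gives $Q^{\pi_i^*}(s,a)-V^\pi(s)\le2H\eta$. Adding these and averaging over $a\sim\mu(s)$ yields

$$V_{j,\lambda_j^*}^\mu-V^\pi\le2H(\gamma\delta+\eta)+m$$

at every state. The one-step rewards in (2) for $\lambda_j^*$ and $\tilde\lambda_j$ differ by $(\lambda_j^*-\tilde\lambda_j)(c_j-\tau/H)\le(1-\gamma)m$. Hence

$$Q_{j,\lambda_j^*}^\mu-Q^\pi\le(1-\gamma)m+\gamma\big[2H(\gamma\delta+\eta)+m\big]=2\gamma H(\gamma\delta+\eta)+m.\qquad∎$$
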